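\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}

\begin{document}
\title{Aging Bandits without a Scheduling Oracle:\\ Bounded Regret Almost Everywhere, but Not Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources generate packets at random and share a set of wireless channels of unknown reliability. Atay, Kadota, and Modiano showed that the Age-of-Information (AoI) regret in this network can be kept bounded. Their algorithm must be supplied with the optimal rule for selecting sources, and their analysis assumes that one such rule is optimal however the channels are selected. We show that this assumption fails with two or more sources, and we determine what can be achieved without the assumption and without the supplied rule. We give an algorithm that learns to select both sources and channels, and needs neither the horizon $T$ nor the packet generation rates. Against the exact finite-horizon optimum, its regret is $O(1)$ for Lebesgue-almost every network configuration and $o(\sqrt T)$ for every configuration. Within a compact range, the configurations whose regret ever exceeds $y$ have measure $O(1/y)$. These bounds are sharp. With two or more sources, that measure is $\Omega(1/y)$ for every algorithm, and no algorithm attains a prescribed rate $o(\sqrt T)$ on more than a meagre set. If the optimal source rule is supplied, our regret is bounded for every configuration, with no further assumption.
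\end{abstract}

\section{Introduction}

The Age-of-Information (AoI) of a source is the time since the creation of the newest packet that the destination has received from it. We study a network in which $M$ sources generate packets at random and, in each slot, one source transmits over one of $N$ unreliable channels. The scheduler does not know the channel reliabilities. Its AoI regret is its expected cumulative AoI over $T$ slots minus that of an optimal scheduler that knows all the statistics.

Atay, Kadota, and Modiano \cite{AKM} introduced this \emph{Aging Bandit problem}. They observed that channels can be probed for free when all queues are empty, and their main result \cite[Theorem~7]{AKM} is an $O(1)$ regret bound. That result has two premises. First, the algorithm calls the optimal source policy as an oracle. Second, one source policy is assumed to be optimal for all channel policies \cite[Eq.~(2)]{AKM}. If the second premise held, the oracle would not need to know the channels. We show that it does not hold: the optimal choice of source changes at a \emph{dense} set of reliabilities. The source policy must therefore be learned too, and no fixed estimation accuracy suffices to identify it.

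AoI regret was first studied for a single source with a fresh packet in every slot \cite{Fatale}. Probing during empty periods was used earlier for queueing bandits \cite{Stahlbuhk}, and bounded regret from free observations in ordinary bandits is analyzed in \cite{Degenne}. Chen et al.\ \cite{Chen} extend the model of \cite{AKM} to contextual channels and retain both premises. Bounded regret without an oracle is known in problems whose optimal policy is a threshold or a priority order: an AoI--energy tradeoff with one source \cite{Abd}, admission to a queue \cite{Cohen}, and the $c\mu$ rule \cite{cmu}. No such description of the optimal policy is available here. For general parametric Markov decision processes with countably many states, Adler and Subramanian \cite{Adler} prove a Bayesian regret bound of $\tilde O(\sqrt T)$. We know of no earlier bounded-regret guarantee for the multi-source problem that dispenses with the oracle.

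This paper makes the following contributions.
\begin{itemize}
\item We remove both premises of \cite[Theorem~7]{AKM}. Our algorithm has $O(1)$ regret for almost every configuration and $o(\sqrt T)$ regret for all configurations (Theorem~\ref{thm.main}). The generation rates may be unequal and unknown; unknown rates were proposed as an extension in \cite{AKM}. A variant has $O(1)$ regret almost everywhere and also at every rational configuration (Corollary~\ref{cor.rational}).
\item We prove that the exceptional set cannot be removed, and that neither the rate $o(\sqrt T)$ nor our $O(1/y)$ tail bound on the regret constant can be improved (Theorem~\ref{thm.lower}).
\item We disprove the assumption of \cite{AKM} for $M\ge2$ (Proposition~\ref{prop.false}). When the oracle is granted, we obtain $O(1)$ regret for every configuration without that assumption (Theorem~\ref{thm.main}(c)).
\end{itemize}

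The algorithm combines the probing idea of \cite{AKM,Stahlbuhk} with classical certainty equivalence \cite{Mandl}. The main new step in its analysis bounds the total loss in each state, over all time, by a second difference of the value function in the unknown parameter. A maximal inequality then controls all states at once. The lower bound rests on an explicit switching curve. That a tie between decisions can cost $\sqrt T$ is familiar in online learning \cite{Abernethy}. Our treatment of rational configurations follows Cover \cite{Cover}, whose testing problem also has an unavoidable null exceptional set \cite{KSN}.

Sec.~\ref{sec.model} gives the model. Sec.~\ref{sec.regret} decomposes the regret and proves the lower bound. Sec.~\ref{sec.alg} presents the algorithm and the main theorem, and Sec.~\ref{sec.conc} concludes. The appendices prove the supporting lemmas.

\section{System Model}\label{sec.model}

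At the start of slot $t\in\{1,\dots,T\}$, source $m\in\{1,\dots,M\}$ generates a packet with probability $\lambda_m\in(0,1)$; the indicator of this event is $a_m(t)$. Each source stores only its newest undelivered packet. Channel $n\in\{1,\dots,N\}$ is ON with probability $\mu_n\in(0,1]$. All generations and channel states are independent.

After seeing the generations, the scheduler selects a pair $(m(t),n(t))$. The transmission succeeds if the channel is ON, and the outcome is observed at the end of the slot. A source with an empty queue sends a dummy packet, whose outcome is also observed. A slot is \emph{empty} if all queues are empty. Put $\mu^*=\max_n\mu_n$ and $\Delta_n=\mu^*-\mu_n$. The best channel need not be unique.

Each $\lambda_m$ is either a known constant or one of $r$ unknown numbers $\rho_1,\dots,\rho_r$. The assignment is known, and each $\rho_i$ is assigned to at least one source. The model of \cite{AKM} has $r=0$ and equal rates. A common unknown rate corresponds to $r=1$, and unrelated unknown rates to $r=M$. The \emph{configuration} $\nu$ and the \emph{scheduling parameter} $\theta$ are
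\[
\nu=(\vec\rho,\vec\mu)\in\mathcal X=(0,1)^r\times(0,1]^N,\qquad
\theta=\theta(\nu)=(\vec\rho,\mu^*)\in\Theta=(0,1)^r\times(0,1].
\]
We write $|\cdot|$ for the Euclidean norm and $\Leb$ for Lebesgue measure. A \emph{box} is a product of intervals. Positive constants $C,c$ may change from line to line. They may depend on $M$, $N$, the known rates, and the compact box under consideration, but never on the slot, the horizon, or the state.

\subsection{Age of Information}

Let $h_m(t)$ be the AoI of source $m$ in slot $t$, and let $z_m(t)$ be the time since its latest generation. As in \cite{AKM}, every source is regarded as having delivered a packet generated at time $0$. The \emph{state} $s=(z_m,h_m)_{m\le M}$ has integer entries with $0\le z_m\le h_m$. Queue $m$ is nonempty exactly when $z_m<h_m$. Put
\[
H(s)=\sum_m h_m,\qquad \|s\|=1+H(s).
\]
At most $x^{2M-1}$ states have $\|s\|=x$.

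A successful transmission from $m$ changes $s$ to $s^m$, in which $h_m$ is replaced by $z_m$. The start of a slot with generation vector $\vec a$ changes $s$ to $s\oplus\vec a$: all entries increase by one, and then $z_m$ is set to $0$ wherever $a_m=1$. The state at the end of slot $0$ is $\mathbf 0$. We write $s(t)$ for the state in slot $t$ after the generations and before the transmission. The expected total AoI is $\bar h(T)=\sum_{t\le T}\E[H(s(t))]$.

\subsection{Learning Algorithm}

A learning algorithm $\pi$ selects $(m(t),n(t))$ from its observations, possibly at random. It \emph{idles} if it selects an empty queue in a nonempty slot, and it is \emph{work-conserving} if it never idles. Its AoI regret is
\[
R^\pi(T)=\bar h^\pi(T)-\bar h^*(T),
\]
where $\bar h^*(T)$ is the minimum over all algorithms that know $\nu$ and $T$.

In \cite{AKM}, a \emph{source policy} is a work-conserving rule that selects $m(t)$ from the history of generations and AoI values. The assumption made there is the following.
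\begin{quote}
\textbf{(A)} A single source policy minimizes $\bar h(T)$ for every channel policy with which it is paired.
\end{quote}
We do not use (A).

\section{Regret Analysis}\label{sec.regret}

Consider first a network with one channel and a known parameter $\theta=(\vec\rho,\mu)$. Let $W_k(s;\theta)$ be the least expected total AoI over $k$ slots when the state at the end of slot $0$ is $s$. We omit $\theta$ when it is clear. Dynamic programming gives $W_0=0$ and, with $s'=s\oplus\vec a$,
\begin{equation}\label{eq.DP}
W_{k+1}(s)=\E_{\vec a}\Big[H(s')+(1-\mu)W_k(s')+\mu\min_m W_k\big((s')^m\big)\Big].
\end{equation}
Define the value of a delivery from $m$, and the loss from selecting $m$, by
\[
G_k(s,m)=W_k(s)-W_k(s^m),\qquad F_k(s,m)=\max_{m'}G_k(s,m')-G_k(s,m)\ge0 .
\]

\begin{lemma}\label{lem.mono}
If queue $m$ is empty, then $G_k(s,m)=0$. For all $k\ge1$, we have $G_k(s,m)\ge h_m-z_m$.
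\end{lemma}
\begin{proof}
For an empty queue, $s^m=s$. For the inequality, drive two networks, started from $s$ and $s^m$, by the same generations and channel states. The second can simulate the first and copy its optimal choices. The vectors $\vec z$ then agree, and every AoI in the second network remains at most the corresponding AoI in the first. In slot $1$ the totals differ by $h_m-z_m$.
\end{proof}

Thus $W_k$ is attained by a deterministic work-conserving policy, and an idling choice has $F_k\ge1$ when $k\ge1$. The next identity is the usual telescoping of the Bellman equation.

\begin{proposition}[Decomposition]\label{prop.dec}
We have $\bar h^*(T)=W_T(\mathbf 0;\theta(\nu))$. For every algorithm $\pi$,
\begin{equation}\label{eq.dec}
R^\pi(T)=\sum_{t=1}^T\E\Big[\mu^*F_{T-t}(s(t),m(t))+\Delta_{n(t)}G_{T-t}(s(t),m(t))\Big].
\end{equation}
\end{proposition}
\begin{proof}
Let $s^+(t)$ be the state at the end of slot $t$. By \eqref{eq.DP}, and because the current channel states are independent of the selection,
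\begin{align*}
\E\, W_{T-t+1}(s^+(t-1))&=\E\big[H(s(t))+W_{T-t}(s(t))-\mu^*\max_mG_{T-t}(s(t),m)\big],\\
\E\, W_{T-t}(s^+(t))&=\E\big[W_{T-t}(s(t))-\mu_{n(t)}G_{T-t}(s(t),m(t))\big].
\end{align*}
Subtracting and summing over $t$ shows that $\bar h^\pi(T)-W_T(\mathbf 0)$ equals the right side of \eqref{eq.dec}. Each term is nonnegative. All terms vanish if $\pi$ selects a best channel and a maximizer of $G_{T-t}(s(t),\cdot)$.
\end{proof}

By the \emph{optimal source policy} we mean a work-conserving rule that selects such a maximizer at the true $\theta$. To learn it, we need to know how $W_k$ depends on $\theta$.

\begin{lemma}[Regularity]\label{lem.reg}
There are functions $V(s;\theta)$ and $\beta_k(\theta)$ such that, on every compact box $K\subset\Theta$:
\begin{enumerate}
\item[(i)] $0\le V(s)\le C\|s\|$ and $|W_k(s)-\beta_k-V(s)|\le C\|s\|e^{-ck}$;
\item[(ii)] $V(s;\cdot)$ is $C\|s\|$-Lipschitz, and $C\|s\||\theta|^2-V(s;\theta)$ is convex in $\theta$.
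\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app.reg}. Put $F(s,m;\theta)=V(s^m;\theta)-\min_{m'}V(s^{m'};\theta)\ge0$. On $K$, this function is $C\|s\|$-Lipschitz, and
\begin{equation}\label{eq.Fk}
G_k(s,m)\le C\|s\|,\qquad F(s,m)\le C\|s\|,\qquad |F_k(s,m)-F(s,m)|\le C\|s\|e^{-ck}.
\end{equation}

For the rest of this section, let $M\ge2$ and let the rates be known, so that $\theta=\mu$. We exhibit states in which the optimal source depends on $\mu$. Define
\[
\gamma(\mu)=\frac{\lambda_1}{\lambda_1+\mu-\lambda_1\mu},\qquad X^*(\mu)=2+(M-1)\gamma(\mu).
\]
Both functions have negative derivative. For real $X>2$ and integer $j\ge M$, put $\ell=\lfloor j(X-1)\rfloor$ and $L=\ell+M-1+j$. Let $s_j$ be the state with
\[
(z_1,h_1)=(j,L),\qquad (z_m,h_m)=(0,j+M-1)\quad\text{for }m\ge2 .
\]
Here source $1$ offers the largest AoI reduction, but its packet is stale, so it may pay to wait for its next one.

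The state $s_j$ is produced by the following \emph{pattern} of $L+1$ consecutive slots, numbered $0,\dots,L$.
\begin{itemize}
\item Source $1$ generates exactly in slots $0$ and $\ell+M-1$.
\item Every other source generates exactly in slots $0$, $\ell$, and $L$.
\item All channels are ON in slots $0,\dots,\ell+M-2$ and OFF in slots $\ell+M-1,\dots,L-1$.
\end{itemize}
Since $\ell\ge M$, an algorithm that does not idle during the pattern delivers, before slot $L$, exactly the packets of slots $0$ and $\ell$. It is therefore in state $s_j$ in slot $L$, whatever its earlier history.

Let $\Phi_j(\mu)=\min_{m\ge2}V(s_j^m;\mu)-V(s_j^1;\mu)$. Then
\begin{equation}\label{eq.Phi}
F(s_j,1;\mu)\ge-\Phi_j(\mu),\qquad F(s_j,m;\mu)\ge\Phi_j(\mu)\quad\text{for }m\ge2 .
\end{equation}

\begin{lemma}[Dense Switching]\label{lem.switch}
\leavevmode
\begin{enumerate}
\item[(i)] If $X\ne X^*(\mu)$, then $\Phi_j(\mu)/j$ converges to a nonzero limit with the sign of $X-X^*(\mu)$.
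\item[(ii)] Every nonempty open interval $I\subset(0,1)$ contains a point $\mu_0$ for which there are $X$, $j$, and $\kappa>0$ such that $\Phi_j(\mu_0+u)\ge\kappa u$ and $\Phi_j(\mu_0-u)\le-\kappa u$ for all small $u>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app.switch}.

\begin{proposition}\label{prop.false}
If $M\ge2$ and two channels have reliabilities $\mu'<\mu''<1$, then (A) fails for all large $T$.
\end{proposition}
\begin{proof}
Choose $X$ strictly between $X^*(\mu'')$ and $X^*(\mu')$, and then $j$ with $\Phi_j(\mu')<0<\Phi_j(\mu'')$. By \eqref{eq.Fk} and \eqref{eq.Phi}, for large $T$ we have $F_{T-L-1}(s_j,1;\mu')>0$ and $F_{T-L-1}(s_j,m;\mu'')>0$ for all $m\ge2$.

Pair a source policy with each of the two constant channel policies. In both cases, the generations and the channel in use follow the pattern in the first $L+1$ slots with positive probability. Given the pattern, $m(L+1)$ has the same law in both cases. So in at least one case a positive loss occurs with positive probability. By \eqref{eq.dec} for the network with that channel alone, the source policy is then suboptimal.
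\end{proof}

Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre subset of $(0,1)^N$ is dense and uncountable.

\begin{theorem}[Lower Bound]\label{thm.lower}
Let $M\ge2$, fix any known rates, and let $\mathcal O\subset(0,1)^N$ be open and nonempty. There is $c>0$ such that every algorithm $\pi$, even one that knows $T$, satisfies the following.
\begin{enumerate}
\item[(a)] $\Leb\{\vec\mu\in\mathcal O:\sup_TR^\pi(T)>y\}\ge c/y$ for all large $y$.
\item[(b)] $\sup_{\vec\mu\in\mathcal O}R^\pi(T)\ge c\sqrt T$ for all large $T$.
\item[(c)] For every positive function $\varphi(T)=o(\sqrt T)$, the set of $\vec\mu\in(0,1)^N$ with $R^\pi(T)=O(\varphi(T))$ is meagre.
\end{enumerate}
In particular, no learning algorithm has bounded regret for every configuration.
\end{theorem}
\begin{proof}
After relabeling the channels, choose an open box $I\times J$ whose closure is a compact subset of $\mathcal O$ and on which $\mu_1\in I$ is the largest reliability. Take $\mu_0,X,j,\kappa$ from Lemma~\ref{lem.switch}(ii). Constants in this proof may depend on these choices. Fix $(\mu_2,\dots,\mu_N)\in J$, and let subscripts $\pm$ refer to $\mu_1=\mu_0\pm u$. We claim that for all small $u$, uniformly over $J$ and $\pi$,
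\begin{equation}\label{eq.two}
R_+^\pi(T)+R_-^\pi(T)\ge c_0/u\qquad\text{for }T=\lceil u^{-2}\rceil,
\end{equation}
with a constant $c_0>0$.

For $L<t\le T/2$, let $A_t$ be the event that the pattern occupies slots $t-L,\dots,t$. Then $\Pp_\pm(A_t)\ge c$. Conditioning on $A_t$ only fixes some of the independent bits. Hence the two conditional laws of the generations, channel states, and internal randomness up to slot $T$ have Kullback--Leibler divergence at most $CTu^2\le C$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $P(B^c)+Q(B)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $B$. It gives
\[
\Pp_+(A_t,\ m(t)\ne1)+\Pp_-(A_t,\ m(t)=1)\ge c .
\]

Let $Y_t=\sum_{\tau=t-L}^tF_{T-\tau}(s(\tau),m(\tau))$, evaluated at the true parameter. Consider either displayed event under its own law. If $\pi$ idles during the pattern, then $Y_t\ge1$. Otherwise $s(t)=s_j$, and \eqref{eq.Fk} and \eqref{eq.Phi} give $Y_t\ge\kappa u-Ce^{-cT/2}$. For small $u$, both bounds are at least $\kappa u/2$, so $\E_+Y_t+\E_-Y_t\ge cu$. Each slot occurs in at most $L+1$ of the sums $Y_t$. Summing over $t$ and using \eqref{eq.dec} gives $R_+^\pi(T)+R_-^\pi(T)\ge cuT$, which proves \eqref{eq.two}.

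For large $y$ and every $0<u<c_0/(2y)$, inequality \eqref{eq.two} shows that $\sup_TR^\pi(T)>y$ at one of the points $\mu_0\pm u$. Integrating over $u$ and $J$ proves (a). Taking $u=T^{-1/2}$ proves (b).

For fixed $T$, the regret is continuous in $\vec\mu$, because $\bar h^\pi(T)$ is a polynomial and $W_T$ is continuous by \eqref{eq.DP}. The sets
\[
\{\vec\mu:R^\pi(T)\le i\varphi(T)\text{ for all }T\ge i\},\qquad i=1,2,\dots,
\]
are therefore closed in $(0,1)^N$. By (b), none contains a nonempty open set. Their union is the set in (c).
\end{proof}

\section{Order-Optimal Learning Algorithm}\label{sec.alg}

We return to arbitrary $M$ and $r$. Algorithm~\ref{alg}, denoted $\eta$, estimates each coordinate of $\nu$ by $(S+1)/(i+2)$, where $S$ is the number of ones among the $i$ samples collected before the current slot. The samples for $\mu_n$ are the outcomes of all transmissions on channel $n$. The samples for an unknown rate are the generation indicators of one source with that rate. Call the resulting vector $\hat\nu(t)$, and let $\hat\theta(t)=\theta(\hat\nu(t))$.

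\begin{algorithm}[h]
\For{$t=1,2,\dots$}{
Observe $s(t)$ and compute $\hat\nu(t)$ and $\hat\theta(t)$\;
Set $k_t=\lceil\log^2(t+1)\rceil$\;
Select $m(t)\in\argmax_mG_{k_t}(s(t),m;\hat\theta(t))$, computed from \eqref{eq.DP}\;
\eIf{slot $t$ is empty}{
Let $n(t)$ be the next channel in a cyclic order that advances only in empty slots\;
}{
Select $n(t)\in\argmax_n\hat\mu_n(t)$\;
}
Transmit and record the outcome\;
}
\caption{Learning the source and the channel}\label{alg}
\end{algorithm}

By Lemma~\ref{lem.mono}, $\eta$ is work-conserving. Each stage of its look-ahead involves at most $(k_t+2)^{2M}$ states, since every entry of a reachable state is determined by one of $k_t+2$ generation times. For fixed $M$ and $N$, slot $t$ thus takes a number of arithmetic operations polynomial in $\log t$.

\begin{theorem}\label{thm.main}
The algorithm $\eta$ has the following properties.
\begin{enumerate}
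\item[(a)] For Lebesgue-almost every configuration,
\[
R^\eta(T)=O(1).
\]
More precisely, for every compact box $\mathcal K$ in the interior of $\mathcal X$, there is $C$ such that
\[
\Leb\Big\{\nu\in\mathcal K:\sup_TR^\eta(T)>y\Big\}\le C/y\qquad\text{for all }y>0.
\]
\item[(b)] For every configuration, $R^\eta(T)=o(\sqrt T)$. Moreover, $R^\eta(T)\le C\sqrt T$ uniformly on every compact box in $\mathcal X$.
\item[(c)] If $M=1$, or if $m(t)$ is instead supplied by the optimal source policy, the regret is $O(1)$ for every configuration.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a compact box $\mathcal K\subset\mathcal X$. Choose $\delta\in(0,1]$ and a compact box $K\subset\Theta$ containing every point of $\Theta$ within distance $2\delta$ of $\theta(\mathcal K)$. For part (a), take $\delta$ so small that every point of $\mathbb R^{r+1}$ within that distance lies in $\Theta$. Let $\nu\in\mathcal K$, $\theta=\theta(\nu)$, and $Z(t)=|\hat\nu(t)-\nu|$. Note that $|\hat\theta(t)-\theta|\le Z(t)$. The following lemma is proved in Appendix~\ref{app.tail}.

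\begin{lemma}\label{lem.tail}
For every work-conserving algorithm that cycles through the channels in empty slots, and all $\nu\in\mathcal K$, $t\ge1$, and $x>0$,
\[
\Pp(\|s(t)\|\ge x)\le Ce^{-cx},\qquad \Pp(Z(t)\ge x)\le Ce^{-ctx^2}.
\]
\end{lemma}

\emph{Step 1: channel errors.}
The second term of \eqref{eq.dec} vanishes in empty slots. In a nonempty slot, $n(t)=n$ implies $Z(t)\ge\Delta_n/2$. By \eqref{eq.Fk}, Lemma~\ref{lem.tail}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.chan}
\sum_{t\le T}\E\big[\Delta_{n(t)}G_{T-t}(s(t),m(t))\big]
\le C\sum_{n:\Delta_n>0}\sum_{t\le T}\Delta_ne^{-ct\Delta_n^2}
\le C\sum_{n:\Delta_n>0}\min\{\sqrt T,\Delta_n^{-1}\}.
\end{equation}
In the situations of part (c), the first term of \eqref{eq.dec} is zero. This proves (c).

\emph{Step 2: source errors, state by state.}
Since $\E\|s(t)\|\le C$, replacing $F_{T-t}$ by $F$ changes the sum in \eqref{eq.dec} by at most a constant. The algorithm ensures that $F_{k_t}(s(t),m(t);\hat\theta(t))=0$. So whenever $\hat\theta(t)\in K$, \eqref{eq.Fk} gives
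\begin{equation}\label{eq.approx}
F(s(t),m(t);\hat\theta(t))\le\varepsilon_t\|s(t)\|,\qquad\text{where }\varepsilon_t=Ce^{-ck_t}\text{ and }\sum_t\varepsilon_t<\infty .
\end{equation}
Call slot $t$ \emph{critical} if
\[
t\ge\delta^{-4},\qquad Z(t)\le t^{-1/4},\qquad F(s(t),m(t);\theta)>4\varepsilon_t\|s(t)\|.
\]
The slots that violate these three conditions contribute at most $C\delta^{-4}$, $\sum_tCe^{-c\sqrt t}$, and $C\sum_t\varepsilon_t$, respectively, to $\sum_t\E F(s(t),m(t);\theta)$. All three quantities are constants.

Fix a pair $(s,m)$ with $f=F(s,m;\theta)>0$, and define
\[
\zeta=\inf\big\{|\theta'-\theta|:\ \theta'\in K,\ |\theta'-\theta|\le\delta,\ F(s,m;\theta')\le f/4\big\}.
\]
If slot $t$ is critical and $(s(t),m(t))=(s,m)$, then \eqref{eq.approx} shows that $\theta'=\hat\theta(t)$ is admissible in this infimum. Hence $Z(t)\ge\zeta$, and we may discard pairs for which no $\theta'$ is admissible. For the remaining pairs the infimum is attained, and the Lipschitz bound gives
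\begin{equation}\label{eq.lip}
f\le C\|s\|\zeta .
\end{equation}
In particular $\zeta>0$. By Lemma~\ref{lem.tail} and Cauchy--Schwarz,
\[
\Pp(s(t)=s,\ Z(t)\ge\zeta)\le Ce^{-c\|s\|}e^{-ct\zeta^2}.
\]
Multiply by $f$, sum over $t\le T$, and then sum over the remaining pairs, indexing $f$ and $\zeta$ by the pair. Together with \eqref{eq.chan}, this gives
\begin{equation}\label{eq.master}
R^\eta(T)\le C+C\sum_{n:\Delta_n>0}\min\{\sqrt T,\Delta_n^{-1}\}
+C\sum_{(s,m)}e^{-c\|s\|}f_{s,m}\min\{T,\zeta_{s,m}^{-2}\}.
\end{equation}

\emph{Step 3: every configuration.}
By \eqref{eq.lip}, $f\min\{T,\zeta^{-2}\}\le f\sqrt T/\zeta\le C\|s\|\sqrt T$. Since $\sum_se^{-c\|s\|}\|s\|<\infty$, the uniform bound in (b) follows. For fixed $\nu$, each individual term in \eqref{eq.master} is bounded in $T$. Dividing by $\sqrt T$ and applying dominated convergence proves $R^\eta(T)=o(\sqrt T)$.

\emph{Step 4: almost every configuration.}
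We now replace \eqref{eq.lip} by a bound that is quadratic in $\zeta$. We use a standard quantitative form of Alexandrov's theorem on convex functions (cf.\ \cite[Sec.~6.4]{EG}), proved in Appendix~\ref{app.max} for completeness.

\begin{lemma}\label{lem.max}
Let $U:\mathbb R^D\to\mathbb R$ be convex and $L_0$-Lipschitz, and put
\[
\Lambda(\theta)=\sup_{0<|u|\le1}\frac{U(\theta)-2U(\theta+u)+U(\theta+2u)}{|u|^2}.
\]
Then $\Leb\{\theta\in[0,1]^D:\Lambda(\theta)>y\}\le C_DL_0/y$, where $C_D$ depends only on $D$.
\end{lemma}

Let $C_1$ be the constant in Lemma~\ref{lem.reg}(ii), and set
\[
U_{s,m}(\theta)=C_1\|s\||\theta|^2-V(s^m;\theta),\qquad U_s=\max_mU_{s,m}.
\]
Since $\|s^m\|\le\|s\|$, these functions are convex and $C\|s\|$-Lipschitz on $K$. Also $F(s,m;\cdot)=U_s-U_{s,m}$. Extend $U_s$ to $\mathbb R^{r+1}$ by $\theta\mapsto\min_{\theta'\in K}\{U_s(\theta')+C\|s\||\theta-\theta'|\}$, which preserves both properties. Let $\Lambda_s$ be the function that Lemma~\ref{lem.max} associates with this extension.

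Let $\theta+u$ attain the infimum defining $\zeta$. Then $\theta+2u\in K$. Second differences of $U_{s,m}$ are nonnegative, so
\[
F(s,m;\theta)-2F(s,m;\theta+u)+F(s,m;\theta+2u)\le\Lambda_s(\theta)\zeta^2 .
\]
Because $F\ge0$, the left side is at least $f-2(f/4)=f/2$. Therefore $f\zeta^{-2}\le2\Lambda_s(\theta)$, and \eqref{eq.master} yields
\begin{equation}\label{eq.final}
\sup_TR^\eta(T)\le C\Big(1+\sum_{n:\Delta_n>0}\frac1{\Delta_n}+\sum_se^{-c\|s\|}\Lambda_s(\theta)\Big).
\end{equation}

Let $y\ge1$. By Lemma~\ref{lem.max}, the set of $\theta\in\Theta$ at which $\Lambda_s(\theta)>y\|s\|^{2M+2}$ for some $s$ has measure at most
\[
\frac Cy\sum_s\|s\|^{-2M-1}\le\frac Cy\sum_{x\ge1}x^{-2}.
\]
Its preimage under $\nu\mapsto\theta(\nu)$ has at most $N$ times this measure, since $\mu^*$ equals one of the $N$ reliabilities. The configurations with two reliabilities within $1/y$ of each other have measure at most $N^2/y$. Outside these two sets, \eqref{eq.final} is at most $Cy$. Rescaling $y$ proves the tail bound in (a) for large $y$, and enlarging $C$ covers the remaining values. Finally, let $y\to\infty$ and cover the interior of $\mathcal X$ by countably many boxes to obtain bounded regret almost everywhere.
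\end{proof}

Theorem~\ref{thm.main}(a) does not identify the exceptional configurations, and by Theorem~\ref{thm.lower}(c) they must exist. They can, however, be kept out of any countable set chosen in advance.

\begin{corollary}\label{cor.rational}
Let $\theta^{(1)},\theta^{(2)},\dots$ be distinct points of $\Theta$, for example all its rational points. A variant of $\eta$ has $O(1)$ regret for almost every $\nu$, and also for every $\nu$ with $\theta(\nu)$ in this list.
\end{corollary}
\begin{proof}
In the source step, replace $\hat\theta(t)$ by $\theta^{(i)}$ for the least $i\le\log t$ with $|\theta^{(i)}-\hat\theta(t)|\le t^{-1/4}$, if there is one. The variant is work-conserving, so Lemma~\ref{lem.tail} and Step~1 apply. As in Step~2, we may ignore finitely many slots and all slots with $Z(t)>t^{-1/4}$.

Suppose that $\theta=\theta^{(i)}$. For large $t$, every earlier point of the list is farther than $2t^{-1/4}$ from $\theta$, so the variant uses $\theta$ itself. Its source loss is then at most $\varepsilon_t\|s(t)\|$, which is summable in expectation.

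By the Borel--Cantelli lemma, almost every $\theta$ lies outside the list and satisfies $|\theta-\theta^{(i)}|>2e^{-i/4}$ for all large $i$. For such $\theta$ and large $t$, every $\theta^{(i)}$ with $i\le\log t$ is farther than $2t^{-1/4}$ from $\theta$. The variant then uses $\hat\theta(t)$, and Steps~2 and~4 apply with a larger additive constant.
\end{proof}

\section{Conclusion}\label{sec.conc}

With several sources, the optimal source policy depends on the channel reliability and has to be learned. Doing so costs only bounded regret for almost every configuration, even when the generation rates are unknown. The exceptional set is unavoidable, and both the $1/y$ tail of the regret constant and the $o(\sqrt T)$ bound for all configurations are optimal. We have not optimized the dependence of the constants on $M$, $N$, or the rates, and the look-ahead takes time exponential in $M$. These questions remain open, as does the Hausdorff dimension of the exceptional set.

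\appendices

\section{Proof of Lemma~\ref{lem.reg}}\label{app.reg}

We use a regeneration time that does not depend on the policy. Divide time into blocks of $M$ slots. Call a block a \emph{reset} if all sources generate in its first slot, none generates in its other slots, and the channel is ON throughout. On $K$, this has probability at least some $q\in(0,1)$. Under every work-conserving policy, a reset ends in the state $s^\circ$ with all entries equal to $M-1$.

Let $\sigma$ be the last slot of the first reset, and define
\[
V_k(s;\theta)=\min_\pi\sum_{t=1}^k\E_\theta\big[H(s(t))\mathbf 1\{\sigma\ge t\}\big].
\]
The minimum is over the deterministic work-conserving policies for $k$ slots started from $s$. This is a finite set that does not depend on $\theta$. After $\sigma$, the problem restarts from $s^\circ$ with fresh randomness. Since $W_k$ is attained by such a policy,
\[
W_k(s)=V_k(s)+\beta_k,\qquad\text{where }\beta_k=\E\big[W_{(k-\sigma)^+}(s^\circ)\big].
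\]
We have $H(s(t))\le H(s)+Mt$ and $\Pp(\sigma\ge t)\le(1-q)^{\lfloor(t-1)/M\rfloor}$. For $k'>k$, restricting and extending policies gives
\[
0\le V_{k'}(s)-V_k(s)\le\sum_{t>k}(H(s)+Mt)Ce^{-ct}\le C\|s\|e^{-ck}.
\]
Hence $V=\lim_kV_k$ exists and, as $V_0=0$, satisfies (i).

For (ii), fix $\pi$ and $t$. The $t$-th expectation depends on $(M+1)t$ independent bits, and it is affine in the success probability of each bit separately. By the chain rule, a partial derivative of order one or two in $\theta$ is a signed sum of at most $Ct^2$ expectations in which at most two bits are frozen. Frozen bits affect at most two blocks. Each such expectation is therefore at most
\[
(H(s)+Mt)(1-q)^{\lfloor(t-1)/M\rfloor-2}.
\]
Summing over $t$ shows that the cost of $\pi$ has gradient and Hessian bounded by $C\|s\|$ on $K$, uniformly in $\pi$ and $k$. So this cost has both properties in (ii). They are preserved by finite minima and pointwise limits. \qed

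\section{Proof of Lemma~\ref{lem.switch}}\label{app.switch}

We compute the limit of $V$ on large states and then transfer it back to a fixed state.

\emph{Scaling limit.}
Let $\xi=(z_m,h_m)_m$ have real entries with $0\le z_m\le h_m$. Define $H(\xi)$ and $\xi^m$ as before, and let $\xi\circ\vec a$ be $\xi$ with $z_m$ set to $0$ wherever $a_m=1$. Put $w_0=0$ and
\begin{equation}\label{eq.fluid}
w_{k+1}(\xi)=H(\xi)+\E_{\vec a}\Big[(1-\mu)w_k(\xi\circ\vec a)+\mu\min_mw_k\big((\xi\circ\vec a)^m\big)\Big].
\end{equation}
Suppose that states $x_j$ satisfy $x_j/j\to\xi$; every $\xi$ is such a limit. Induction on $k$ in \eqref{eq.DP} gives $W_k(x_j)/j\to w_k(\xi)$. By Lemma~\ref{lem.reg}(i),
\[
\limsup_j|V(x_j)/j-w_k(\xi)|\le CH(\xi)e^{-ck}.
\]
Thus $w(\xi)=\lim_kw_k(\xi)$ exists and is finite, and $V(x_j)/j\to w(\xi)$.

The function $w$ is a fixed point of \eqref{eq.fluid} with $w(\mathbf 0)=0$. Lemma~\ref{lem.mono} gives $w(\xi)-w(\xi^m)\ge h_m-z_m$. So the minimum in \eqref{eq.fluid} may be restricted to nonempty queues whenever there is one.

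\emph{Solution.}
Write $(z,h;n)$ for a vector in which source $1$ has entries $(z,h)$, exactly $n$ other sources have entries $(0,1)$, and the rest have $(0,0)$. Generations at sources $2,\dots,M$ leave such a vector unchanged, so $w$ does not depend on which $n$ sources are chosen. Let $v=\mu w$, $\gamma=\gamma(\mu)$, and $A_n=n(n+1)/2$.

If all $z_m=0$, the fixed-point equation reads $v(\xi)=H(\xi)+\min_mv(\xi^m)$. By induction on $n$,
\[
v(0,0;n)=A_n,\qquad v(0,h;n)=h+n+A_n\quad\text{for }h\ge1 .
\]
Indeed, the two candidates in the minimum for $v(0,h;n)$ are $A_n$ and $v(0,h;n-1)=h-1+A_n$.

For $\xi=(1,h;n)$, conditioning on $a_1$ gives
\[
v(\xi)=\lambda_1v(0,h;n)+(1-\lambda_1)\Big[\mu(h+n)+(1-\mu)v(\xi)+\mu\min_mv(\xi^m)\Big].
\]
Solving for $v(\xi)$, we obtain $v(\xi)=h+n+\gamma A_n+(1-\gamma)\min_mv(\xi^m)$. Put $P_n=v(1,1;n)$ and $Q_n=v(1,X;n)$. Then, for $n\ge1$,
\begin{align*}
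P_0&=1/\gamma,& P_n&=1+n+\gamma A_n+(1-\gamma)P_{n-1},\\
Q_0&=X+(1-\gamma)P_0,& Q_n&=X+n+\gamma A_n+(1-\gamma)\min\{P_n,Q_{n-1}\}.
\end{align*}
In particular, each $P_n$ is smooth in $\mu$. The differences $\Gamma_n=Q_{n-1}-P_n$ satisfy
\[
\Gamma_1=X-2-\gamma,\qquad\Gamma_n=X-2-n\gamma+(1-\gamma)\min\{0,\Gamma_{n-1}\}.
\]
Hence $\Gamma_{M-1}\le X-X^*(\mu)$ always, with equality when $X\ge2+(M-2)\gamma$.

Since $s_j/j\to(1,X;M-1)$,
\begin{equation}\label{eq.limits}
\frac{V(s_j^1;\mu)}j\to\frac{P_{M-1}}\mu,\qquad
\min_{m\ge2}\frac{V(s_j^m;\mu)}j\to\frac{Q_{M-2}}\mu=\frac{P_{M-1}+\Gamma_{M-1}}\mu .
\end{equation}
So $\Phi_j(\mu)/j\to\Gamma_{M-1}/\mu$, which proves (i).

\emph{A zero with positive slope.}
Pick $\bar\mu\in I$ and set $X=X^*(\bar\mu)$. On a compact interval in $I$ around $\bar\mu$, we have $X>2+(M-2)\gamma(\mu)$. Both limits in \eqref{eq.limits} are smooth there, and their difference is $\psi(\mu)=(X-X^*(\mu))/\mu$. It satisfies $\psi(\bar\mu)=0$ and $\psi'(\bar\mu)>0$.

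Let $g_j$ be either sequence in \eqref{eq.limits}. By Lemma~\ref{lem.reg}(ii) and $\|s_j\|=O(j)$, the $g_j$ have a common Lipschitz constant, so they converge uniformly. Also, $g_j-C\mu^2$ is concave for a constant $C$ independent of $j$. Hence both one-sided derivatives satisfy
\[
\frac{g_j(\mu+\epsilon)-g_j(\mu)}\epsilon-C\epsilon\le g_j'(\mu\pm)\le\frac{g_j(\mu)-g_j(\mu-\epsilon)}\epsilon+C\epsilon .
\]
Letting $j\to\infty$ and then $\epsilon\to0$ shows that these derivatives converge uniformly near $\bar\mu$ to the derivative of the limit.

Choose a small interval around $\bar\mu$ on which $\psi'$ is bounded below by a positive constant. For a sufficiently large $j$, the Lipschitz function $\Phi_j$ has slope at least some $\kappa>0$ throughout this interval, and it has opposite signs at the endpoints. Its zero $\mu_0$ satisfies (ii). \qed

\section{Proof of Lemma~\ref{lem.tail}}\label{app.tail}

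Divide time into blocks of $M+1$ slots. Call a block \emph{good} if all sources generate in its first slot, none generates in its other slots, and all channels are ON in its first $M$ slots. Blocks are good independently, with probability bounded away from zero on $\mathcal K$. In a good block, a work-conserving algorithm delivers all $M$ new packets, and the last slot is empty.

If $h_m(t)>(i+1)(M+1)$ for some $m$, then at least $i$ blocks are complete by slot $t$, and none of the last $i$ is good. This proves the first inequality.

By Hoeffding's inequality, the number of good blocks completed before slot $t$ is at least a constant multiple of $t$, except with probability $Ce^{-ct}$. Empty slots cycle through the channels. So there is $c_1>0$ such that, except with probability $Ce^{-ct}$, every estimate in slot $t$ uses at least $c_1t$ samples.

The successive samples for one coordinate can be realized as an initial segment of an i.i.d.\ Bernoulli sequence with some mean $p$ and partial sums $S_i$. By Hoeffding's lemma, $\exp(\pm4\epsilon(S_i-ip)-2i\epsilon^2)$ are supermartingales. The maximal inequality for nonnegative supermartingales gives
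\[
\Pp\big(|S_i/i-p|\ge\epsilon\text{ for some }i\ge c_1t\big)\le2e^{-2c_1t\epsilon^2}.
\]
The estimate $(S_i+1)/(i+2)$ differs from $S_i/i$ by at most $1/i$.

Since $Z(t)\le\sqrt{r+N}$, we may assume $x\le\sqrt{r+N}$. Take $\epsilon=x/(2\sqrt{r+N})$. If $c_1t\epsilon\ge1$, a union bound over the coordinates gives
\[
\Pp(Z(t)\ge x)\le Ce^{-ct}+2(r+N)e^{-2c_1t\epsilon^2}\le Ce^{-ctx^2}.
\]
Otherwise $tx^2$ is bounded by a constant, and the claim holds after enlarging $C$. \qed

\section{Proof of Lemma~\ref{lem.max}}\label{app.max}

The distributional Laplacian of the convex function $U$ is a nonnegative measure $\omega$. Integrating by parts against a smooth cutoff gives $\omega([-5,6]^D)\le C_DL_0$. Let $B(\theta,x)$ be the open ball of radius $x$, and put
\[
\mathcal M(\theta)=\sup_{0<x\le4}x^{-D}\omega(B(\theta,x)).
\]
The Hardy--Littlewood inequality \cite[Theorem~7.4]{Rudin} states that the maximal function of a finite measure $\omega'$ on $\mathbb R^D$ exceeds $y$ on a set of Lebesgue measure at most $3^D\omega'(\mathbb R^D)/y$. Applied to the restriction of $\omega$ to $[-5,6]^D$, it gives
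\[
\Leb\{\theta\in[0,1]^D:\mathcal M(\theta)>y\}\le C_DL_0/y .
\]
It remains to show that $\Lambda\le C_D\mathcal M$.

Let $p$ be a subgradient of $U$ at $\theta$. The function $g(u)=U(\theta+u)-U(\theta)-p\cdot u$ is convex and nonnegative, and $g(0)=0$. By Green's formula, extended to convex functions by mollification, its mean over the sphere of radius $x\le4$ is
\[
\frac1{\sigma_D}\int_0^x\tau^{1-D}\omega(B(\theta,\tau))\,d\tau\le C_D\mathcal M(\theta)x^2 .
\]
Here $\sigma_D$ is the area of the unit sphere, with $\sigma_1=2$. The same bound therefore holds for the mean of $g$ over $B(0,x)$.

Let $0<|u|\le1$. By convexity, $g(2u)$ is at most the mean of $g$ over $B(2u,2|u|)$. Since $g\ge0$, that mean is at most $2^D$ times the mean over $B(0,4|u|)$. Therefore
\[
U(\theta)-2U(\theta+u)+U(\theta+2u)=g(2u)-2g(u)\le g(2u)\le C_D\mathcal M(\theta)|u|^2 ,
\]
as required. \qed

\end{document}
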